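\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amssymb,mathtools,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\roman*)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\MS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}_{+}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Ai}{Ai}

\begin{document}
\title[Limits of cone valued MCAR processes]{Limits of cone valued continuous-time autoregressive processes}
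\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which cone valued moving averages can be approximated by cone valued MCAR processes, that is, by MCARMA processes without a moving-average polynomial. The cone is any proper cone in finite dimensions, and kernels are approximated in $L^1$. If non-causal MCAR processes are admitted, every integrable cone preserving kernel is a limit. For causal MCAR processes, taken up to a time shift, we consider kernels with an exponential moment on the negative half-line, which includes all MCARMA kernels. Such a kernel is a limit if and only if the determinant of its Laplace transform vanishes identically, or extends to a zero-free function on the right half-plane that is positive on the real axis and obeys two growth bounds. The criterion does not depend on the cone. In dimension at least two it is met by some non-causal processes. In dimension one no moment assumption is needed: the non-zero weak limits are the finite measures with a left tail of order $\exp(-cx^{3/2})$ whose Laplace transform has no zeros in the right half-plane. This is a counterpart, for complex autoregressive roots, of Schoenberg's description of the P\'olya frequency densities.
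\end{abstract}

\maketitle

\section{Introduction}

A multivariate continuous-time autoregressive moving-average (MCARMA) process, see~\cite{MS07}, is a L\'evy driven moving average
\begin{equation}\label{eq:MA}
X_t=\int_{\R}g(t-r)\D L_r,\quad t\in\R,
\end{equation}
whose kernel has Laplace transform $Q(s)P(s)^{-1}$ for two operator polynomials $P$ and $Q$. If $X$ models a variance or a covariance matrix, it has to stay in a cone $\cK$. One then takes a $\cK$-increasing L\'evy process and requires that every $g(t)$ preserve $\cK$. Conditions for this were given in~\cite{TC05,NR} in the univariate case, and by Benth and Karbach~\cite{BK} for general cones.

The constructive criterion in~\cite[Theorem 3.6 ii)]{BK} asks that $P$ split into linear factors with quasi-positive roots and that $Q$ be completely monotone. A completely monotone polynomial is constant. The two covariance models analysed in~\cite{BK} also have constant $Q$. They are the positive semi-definite Ornstein--Uhlenbeck (OU) process of~\cite{BNS07} and a matrix version of the well-balanced OU process of~\cite{SW11}. This raises the question of the present article: \emph{under a cone constraint, what is lost by discarding the moving-average polynomial?} In other words, which kernels are limits of cone preserving, purely autoregressive (MCAR) kernels?

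For $\cK=[0,\infty)$ and \emph{real} autoregressive roots the answer is classical. By the work of Schoenberg~\cite{Sch51} and Hirschman and Widder~\cite{HW55}, see also~\cite{BGKP}, every non-degenerate limit is a P\'olya frequency function, and in particular log-concave. With complex roots, positivity of the kernel is a delicate condition, whose study goes back at least to~\cite{LS52}. We are not aware of a description of the limits in this case, even in dimension one.

We prove three results. Non-causal MCAR kernels approximate every integrable cone preserving kernel (Theorem~\ref{thm:noncausal}). In dimension one, the non-zero weak limits of translates of causal kernels are the measures with a left tail of order $\exp(-cx^{3/2})$ whose Laplace transform has no zeros in the right half-plane (Theorem~\ref{thm:scalar}). For an arbitrary proper cone, and kernels with an exponential moment on the negative half-line, being a limit of translates of causal kernels depends only on the determinant of the Laplace transform (Theorem~\ref{thm:main}). For a cone preserving MCARMA kernel with transfer function $H$ the condition is that $\det H$ vanish identically, or else have neither zeros nor poles in the right half-plane and be positive on $(0,\infty)$. Poles of $H$ itself do no harm. As a consequence, the positive semi-definite well-balanced OU process is not a limit of causal positive semi-definite MCAR processes of the same size, but it becomes one as soon as a single unobserved asset is added.

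Some earlier work is close to ours. Invertible MCARMA processes have autoregressive representations of infinite order~\cite{BNPR}; these are delay equations and involve no cone. The densities in Lemma~\ref{lem:erlang} are the feedback Erlang blocks of Mocanu and Commault~\cite{MC99}, and Peralta~\cite{Per} has recently used feedback of small probability to account for the complex poles of phase-type laws. We use it to cancel zeros. Lemma~\ref{lem:gain} adapts P\'olya's argument~\cite{Pol28} for positive forms. Kamynin~\cite{Kam} proved that a ridge function of finite order without zeros in a half-plane, such as a zero-free Laplace transform of a positive measure, has order at most three, see also~\cite{Ost}. The same exponent appears below. What we add to it is that cubic growth is forced on limits of autoregressions, and that it suffices for approximation with positivity preserved.

\subsection{Layout of the article}
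Section~\ref{sec:kernels} introduces the two classes of limits and settles the non-causal case. Section~\ref{sec:causal} treats the causal case. In Section~\ref{sec:cov} we apply the results to covariance models. The proof of one lemma on scalar functions is deferred to the appendix.

\subsection{Notation}
We write $s=\sigma+\I\omega$ and $\CC_+=\{\sigma>0\}$. The letters $c,C$ denote positive constants that may change from line to line.

\paragraph{\textbf{Cones and positive operators}}
Let $V$ be a Euclidean space of dimension $d\geq1$. We extend its inner product bilinearly to the complexification and write $x\otimes y$ for the operator $z\mapsto\langle y,z\rangle x$. Let $\cK\subseteq V$ be a proper cone, i.e.\ a closed convex pointed cone with non-empty interior, and let $\cK^*$ be its dual. The operators mapping $\cK$ into itself form a proper cone $\pi(\cK)$, with order $\succeq$. We write $A\succ0$ if $A$ is interior to $\pi(\cK)$. Fix interior points $u\in\cK$ and $u^*\in\cK^*$ with $\langle u^*,u\rangle=1$ and put $J=u\otimes u^*\succ0$. Then $\det(I+\lambda J)=1+\lambda$ and
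\begin{equation}\label{eq:J}
JAJ=\langle u^*,Au\rangle J,\qquad \pm A\preceq C\|A\|J,\qquad \|A\|\leq C\langle u^*,Au\rangle\ \text{ if }A\succeq0.
\end{equation}

\paragraph{\textbf{Kernels and measures}}
A \emph{positive kernel} is an integrable function $g\colon\R\to\pi(\cK)$. We regard it as an element of the set $\cM$ of finite $\pi(\cK)$-valued Borel measures on $\R$. The \emph{transform} of $\mu\in\cM$ is $\hat\mu(s)=\int\E^{-st}\mu(\mathrm{d}t)$. We give $\cM$ the topology of weak convergence. By L\'evy's continuity theorem, applied to $\langle y,\mu x\rangle$ for $x\in\cK$ and $y\in\cK^*$, a sequence converges if and only if its transforms converge pointwise on $\I\R$ to a continuous function. The transforms are then uniformly bounded and converge locally uniformly on $\I\R$.

\section{Positive MCAR kernels and their limits}\label{sec:kernels}

We begin with the objects to be studied and with the meaning of approximation for the associated processes.

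\begin{definition}
A positive kernel $g$ is a \emph{positive MCAR kernel} if $\hat g=\gamma P^{-1}$ on $\I\R$, where $\gamma>0$ and
\[
P(s)=s^pI-A_1s^{p-1}-\dots-A_p,\quad p\geq1,
\]
is invertible on $\I\R$. It is \emph{causal} if $P$ is invertible on $\overline{\CC_+}$. We denote by $\cA$ the closure in $\cM$ of the set of positive MCAR kernels, and by $\cC$ the closure of the set of all translates of causal positive MCAR kernels.
\end{definition}

These are the cone preserving kernels of the MCAR processes of~\cite{BK} driven by $\gamma L$. Translating a kernel does not change the law of the stationary process~\eqref{eq:MA}, which is why we allow translations.

\begin{lemma}\label{lem:basic}
The sets $\cA$ and $\cC$ are invariant under translations. For a positive kernel $g$ the following are equivalent:
\begin{enumerate}
\item $g\in\cC$.
\item There are causal positive MCAR kernels $g_n$ and $t_n\in\R$ with $g_n(\cdot+t_n)\to g$ in $L^1$.
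\item There are such $g_n$ and $t_n$ for which the moving averages satisfy $\mathbb{E}\|X^{(n)}_{t+t_n}-X_t\|\to0$ for every integrable $\cK$-increasing L\'evy process $L$.
\end{enumerate}
The same holds for $\cA$, with $t_n=0$ and without causality.
\end{lemma}

\begin{proof}
Convolutions of (causal) positive MCAR kernels are again of this type. Since $(1+as/2m)^{-2m}\to\E^{-as}$, the set $\cA$ is translation invariant. For $\cC$ this holds by definition.

Let $\mu_n\to g$ weakly and let $e_\delta$ be the exponential density with mean $\delta$. Then $\mu_n*e_\delta\to g*e_\delta$ pointwise and the total masses converge, so Scheff\'e's lemma gives convergence in $L^1$. Letting $\delta\downarrow0$ shows that i) implies ii). The converse is clear.

As $\|x\|\leq C\langle u^*,x\rangle$ on $\cK$, we have $\mathbb{E}\|\int\phi\D L\|\leq C\|\phi\|_{L^1}\langle u^*,\mathbb{E}L_1\rangle$. Thus ii) implies iii). Assume iii) and take $L=Nx$, where $N$ is a standard Poisson process and $x\in\cK$. Let $y\in\cK^*$ and $\phi_n=\langle y,(g_n(\cdot+t_n)-g)x\rangle$. The means and characteristic functions of the Poisson integrals give $\int\phi_n\to0$, and $\int(1-\cos\theta\phi_n)\to0$ uniformly in $\theta\in[0,1]$. Integrating over $\theta$ shows that $\phi_n\to0$ in measure, and Scheff\'e's lemma yields ii).
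\end{proof}

The next lemma says that a univariate positive autoregression can have prescribed roots and still be arbitrarily close to a pure delay.

\begin{lemma}\label{lem:erlang}
Let $q$ be a real polynomial without zeros on $\I\R$. There are $t_n\in\R$ and real polynomials $D_n$, divisible by $q$ and with positive leading coefficients, such that $1/D_n$ is the transform of a probability density and $\E^{t_ns}/D_n(s)\to1$ on $\I\R$. If $q$ has no zeros in $\CC_+$, the same can be arranged for $D_n$.
\end{lemma}

\begin{proof}
Consider first one root $s_0=-a+\I b$ with $a>0$ and $b\geq0$. Choose $T>0$ with $Tb\in2\pi\mathbb{Z}$. For large $m$ let $h=T/m$ if $b=0$. Otherwise let $h>0$ solve $\arg(1+hs_0)=Tb/m$. In both cases $mh\to T$, and $\varepsilon=(1+hs_0)^m$ is a positive number that tends to $\E^{-aT}<1$. The real polynomial
\[
D(s)=\frac{(1+hs)^m-\varepsilon}{1-\varepsilon}
\]
vanishes at $s_0$ and has no zeros in $\overline{\CC_+}$. Moreover, $1/D=(1-\varepsilon)\sum_{j\geq1}\varepsilon^{j-1}(1+hs)^{-jm}$ is the transform of a mixture of Erlang densities. As $m\to\infty$,
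\[
\frac{\E^{Ts}}{D(s)}\to\frac{1-\E^{-aT}}{1-\E^{-aT-Ts}},\quad s\in\I\R,
\]
and the right-hand side tends to $1$ as $T\to\infty$. For a root in $\CC_+$ we replace $s$ by $-s$. Now take the product over the irreducible factors of $q$, counted with multiplicity. A further factor $1\pm\delta s$ with small $\delta>0$ makes the leading coefficient positive. Its sign is $+$ if there are no roots in $\CC_+$.
\end{proof}

\begin{proposition}\label{prop:rational}
Let $\mu\in\cM$ have a rational transform $H$ that is invertible on $\I\R$, with $H(\infty)=cI$ for some $c>0$. Then $\mu\in\cA$. If $H$ is holomorphic and invertible on $\overline{\CC_+}$, then $\mu\in\cC$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:erlang} to the least common denominator of the entries of $H^{-1}$. Then $D_nH^{-1}$ is a positive multiple of a monic operator polynomial. Its inverse $H/D_n$ is the transform of the convolution of $\mu$ with a probability density. This convolution is therefore a positive MCAR kernel, causal under the additional assumption. Suitable translates of these kernels converge to $\mu$.
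\end{proof}

To reach general measures we use the expansion
\begin{equation}\label{eq:poisson}
\hat\mu\Big(\varepsilon+\frac{1-z}{h}\Big)=\sum_{k\geq0}z^k\int\E^{-\varepsilon t-t/h}\frac{(t/h)^k}{k!}\,\mu(\mathrm{d}t),\quad|z|<1+\varepsilon h,
\end{equation}
valid for $\mu\in\cM$ supported in $[0,\infty)$ and $\varepsilon,h>0$. If $G$ is a partial sum, then $G(1/(1+hs))$ is the transform of an element of $\cM$. For $z=1/(1+hs)$ we have $(1-z)/h=s/(1+hs)$, so these elements come arbitrarily close to $\mu$.

\begin{theorem}\label{thm:noncausal}
For every proper cone we have $\cA=\cM$. In particular, every positive kernel is an $L^1$-limit of positive, possibly non-causal, MCAR kernels.
\end{theorem}

\begin{proof}
By truncation and translation it suffices to consider $\mu$ supported in $[0,\infty)$. With $G$ as above and small $\delta,\delta'>0$ put $H(s)=\delta I+zG(z)$, where $z=1/(1+h(s+\delta'))$. Then $H(\infty)=\delta I$, and $H$ is invertible on $\I\R$ for all but finitely many $\delta'$. So Proposition~\ref{prop:rational} applies to measures arbitrarily close to $\mu$.
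\end{proof}

\section{Limits of causal cone valued MCAR processes}\label{sec:causal}

In this section we describe $\cC$. We first treat measures on a half-line, and later reduce all other cases to this one. The reduction in dimension one is quite different from that in higher dimensions. The main results are Theorems~\ref{thm:scalar} and~\ref{thm:main}.

\subsection{Kernels on a half-line}
The term $\delta I$ in the last proof may create zeros of the determinant in $\CC_+$. To obtain a scalar value at infinity without doing so, we need the following lemma.

\begin{lemma}\label{lem:gain}
Let $M\succ0$ and $\det M>0$. There are polynomials $\Gamma$ with coefficients in $\pi(\cK)$, invertible for $|z|\leq1$, such that $\Gamma(0)$ is a positive multiple of $I$, $\Gamma'(0)\succ0$, and $\Gamma(1)$ is arbitrarily close to $M$.
\end{lemma}

\begin{proof}
The set $\{A\colon\det A>0,\ \langle u^*,Au\rangle>0\}$ is path connected. Indeed, in a basis consisting of $u$ and vectors orthogonal to $u^*$, the number $\langle u^*,Au\rangle$ is the upper left entry of $A$. The set is parametrized by this entry, the rest of the first row and column, and the Schur complement, which is any matrix with positive determinant.

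Join $I$ to $M$ by a path in this set. By~\eqref{eq:J}, $(I+\lambda J)A(I+\lambda J)\succ0$ for all $A$ on the path if $\lambda$ is large. For $A=I$ and $A=M$ this holds for every $\lambda>0$. So we may increase $\lambda$ from zero, traverse the path, and decrease $\lambda$ to zero again. After smoothing corners we get a $C^1$ path $\gamma\colon[0,1]\to\mathrm{GL}(V)$ from $I$ to $M$ with $\gamma'(0)\succ0$ and $\gamma(\theta)\succ0$ for $\theta>0$. For large $a$, the continuous function $(\E^{a\theta}\gamma(\theta)-I)/\theta$ is then $\succ0$ on $[0,1]$.

Approximate $aI+\gamma^{-1}\gamma'$ uniformly by a real operator polynomial $B$, and solve $\Gamma_0'=\Gamma_0B$ with $\Gamma_0(0)=I$. The solution is entire, everywhere invertible, and $C^1$-close to $\E^{a\theta}\gamma(\theta)$ on $[0,1]$. Hence $\Gamma_0=I+z\Gamma_1$, where $\Gamma_1=\sum_jB_jz^j$ is entire and $\succ0$ on $[0,1/r]$ for some $r\in(0,1)$. For $m\geq2$, the $k$-th Taylor coefficient of $(1-rz)^{-m}\Gamma_1(z)$ is
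\[
r^k\binom{N}{k}\sum_{j=0}^kB_jr^{-j}\,\frac{k(k-1)\cdots(k-j+1)}{N(N-1)\cdots(N-j+1)},\qquad N=k+m-1.
\]
Comparing sampling with and without replacement, we see that the fraction, read as zero for $j>k$, differs from $(k/N)^j$ by at most $j^2/N$. So the sum equals $\Gamma_1(k/(rN))+O(1/m)$ uniformly in $k$. For large $m$ it is $\succ0$ for all $k$. A Taylor polynomial of sufficiently high degree of $\E^{-a}(1-r)^m(1-rz)^{-m}\Gamma_0(z)$ now has all the required properties.
\end{proof}

\begin{proposition}\label{prop:halfline}
Let $\mu\in\cM$ be supported in some half-line $[-T,\infty)$. If $\det\hat\mu$ has no zeros in $\CC_+$ and is positive on $(0,\infty)$, then $\mu\in\cC$.
\end{proposition}

\begin{proof}
We may assume $T=0$. The function~\eqref{eq:poisson} is invertible for $|z|\leq1$ and has positive determinant at $z=0$. The same holds for its partial sums $G$ of high degree. It therefore suffices to treat
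\[
H(s)=G\Big(\frac1{1+hs}\Big)+\eta\Big(1+\frac1{1+s}\Big)J
\]
with $h<1$ and small $\eta>0$. This function is invertible on $\overline{\CC_+}$. It is the transform of a measure $M\delta_0+\E^{-t}\phi(t)\D t$ on $[0,\infty)$, where $M\succ0$, $\det M>0$, and $\phi\succeq\eta J$ is bounded and uniformly continuous.

Take $\Gamma$ from Lemma~\ref{lem:gain}, with $S=\Gamma(1)M^{-1}$ so close to $I$ that $S\phi\succeq\eta J/2$. The function $\Gamma(1/(1+s))$ is the transform of a measure $\nu=cI\delta_0+m(t)\D t$ with $m(t)\succeq\E^{-t}\Gamma'(0)$ and $\int\E^{r/2}\|\nu\|(\mathrm{d}r)<\infty$. Put
\[
H_n(s)=\Gamma\Big(\frac n{n+s}\Big)M^{-1}H(s).
\]
This is the transform of $cI\delta_0$ plus the density
\[
n\,m(nt)+\E^{-t}\int_{[0,nt]}\E^{r/n}\,\nu(\mathrm{d}r)\,M^{-1}\phi(t-r/n),\quad t\geq0.
\]
The integral is bounded uniformly in $t\geq0$ and $n\geq2$. If first $R$ and then $n$ is chosen large, it is uniformly close to $S\phi(t)$ for $t\geq R/n$, and hence $\succeq0$ there. For $t\leq R/n$ the term $n\,m(nt)\succeq n\E^{-R}\Gamma'(0)$ dominates it. So for large $n$ the measure lies in $\cM$, and then in $\cC$ by Proposition~\ref{prop:rational}. Finally $H_n\to SH$ on $\I\R$, and we let $S\to I$.
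\end{proof}

\subsection{A class of zero-free functions}
We now introduce the functions that occur as determinants.

\begin{definition}
We denote by $\cN$ the set of zero-free holomorphic functions $f$ on $\CC_+$ that are positive on $(0,\infty)$ and satisfy, for some $C$,
\begin{equation}\label{eq:N}
|f(s)|\leq\E^{C(1+|s|^3)}\quad(s\in\CC_+),\qquad f(\sigma)\geq\E^{-C\sigma}\quad(\sigma\geq1).
\end{equation}
We call $f\in\cN$ \emph{regular} if it extends holomorphically and without zeros to a neighbourhood of $\overline{\CC_+}$, satisfies $|f(\I\omega)|\leq C\E^{-c\omega^2}$, and has $\liminf_{\sigma\to\infty}\sigma^{-3}\log f(\sigma)>0$.
\end{definition}

For $\psi\geq0$ with $[\psi]\coloneqq\int_0^\infty\psi(\xi)(1+\xi^2)^{-2}\D\xi<\infty$ we put
\[
\Theta_\psi(s)=\frac2\pi\int_0^\infty\Big(\frac s{1+\xi^2}-\frac s{s^2+\xi^2}\Big)\psi(\xi)\D\xi
=\frac2\pi\int_0^\infty\frac{s(s^2-1)\,\psi(\xi)}{(1+\xi^2)(s^2+\xi^2)}\D\xi.
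\]
By convexity of $x\mapsto1/x$ we have, on $\CC_+$,
\begin{equation}\label{eq:convex}
\Re\frac s{s^2+\xi^2}=\frac12\sum_{\pm}\frac\sigma{\sigma^2+(\omega\pm\xi)^2}\geq\frac\sigma{|s|^2+\xi^2}.
\end{equation}
From these formulas we read off
\begin{equation}\label{eq:Theta1}
\Re\Theta_\psi(s)\leq[\psi]\,|s|^3\ \text{ on }\CC_+,\qquad \Theta_\psi(\sigma)\geq0\ \text{ for }\sigma\geq1,\qquad\Theta_\psi(\sigma)=o(\sigma^3)\ \text{ as }\sigma\to\infty.
\end{equation}
If $s\in\CC$ has distance at least $\varepsilon$ from $\pm\I\operatorname{supp}\psi$, then splitting the integral at $\xi=2|s|+2$ gives
\begin{equation}\label{eq:Theta2}
|\Theta_\psi(s)|\leq C_\varepsilon[\psi]\,(1+|s|)^5.
\end{equation}

The necessity of all our conditions comes from the following compactness statement.

\begin{lemma}\label{lem:compact}
Let $D_n(s)=\E^{\tau_ns}/p_n(s)$, where $\tau_n\in\R$ and $p_n$ is a real polynomial without zeros in $\overline{\CC_+}$ and with $p_n(0)>0$. Suppose that on $\I\R$ the $D_n$ are uniformly bounded and converge locally uniformly to $D\not\equiv0$. Then a subsequence satisfies~\eqref{eq:N} with a common constant and converges locally uniformly on $\CC_+$ to some $f\in\cN$. On some interval of $\I\R$, the non-tangential limit of $f$ equals $D$ almost everywhere.
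\end{lemma}

\begin{proof}
We may assume $|D_n|\leq1$ on $\I\R$, so that $\psi_n(\xi)=\log|p_n(\I\xi)|\geq0$. The Poisson formula gives $\log p_n(s)=\frac2\pi\int_0^\infty s\psi_n(\xi)(s^2+\xi^2)^{-1}\D\xi$. Choose an open interval $\Lambda$ with compact closure in $(0,\infty)$ such that $D\neq0$ on $\I\overline\Lambda$. With $\phi_n=\psi_n1_{\Lambda^c}$ and suitable $b_n\in\R$ we can write
\[
\log D_n=A_n+B_n,\qquad A_n(s)=-\frac2\pi\int_\Lambda\frac{s\,\psi_n(\xi)}{s^2+\xi^2}\D\xi,\qquad B_n(s)=b_ns+\Theta_{\phi_n}(s).
\]
Since $\psi_n$ converges uniformly on $\Lambda$, the Cauchy integrals $A_n$ converge to some $A$ in the Hardy space $H^2(\CC_+)$, and their boundary values converge in $L^2$. Also $\Re A_n\leq0$ and $A_n(\sigma)\geq-C$.

For $\omega\in\Lambda$ we have $B_n(\I\omega)=\I\theta_n(\omega)$ with $\theta_n$ real. After subtracting suitable multiples of $2\pi\I$, the functions $\log D_n$ converge uniformly on $\I\Lambda$. So, up to additive constants, $(\theta_n)$ is bounded in $L^2(\Lambda)$. On the other hand,
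\[
-\theta_n'''(\omega)=\frac6\pi\int_0^\infty\big((\xi-\omega)^{-4}+(\xi+\omega)^{-4}\big)\phi_n(\xi)\D\xi\geq c\,[\phi_n],\quad\omega\in\Lambda.
\]
Integrating by parts against a non-negative test function on $\Lambda$ shows that $[\phi_n]$ is bounded. The same argument for $\theta_n'$, together with~\eqref{eq:Theta2}, shows that $b_n$ is bounded. Now~\eqref{eq:Theta1} gives~\eqref{eq:N} with a common constant. By~\eqref{eq:Theta2} and Montel's theorem, a subsequence of $(B_n)$ converges locally uniformly on $(\CC\setminus\I\R)\cup\I\Lambda$ to some $B$. The function $f=\E^{A+B}$ has the stated properties.
\end{proof}

The cubic growth in~\eqref{eq:N} is attained by a probability density. We recall the following example from the literature around~\cite{Kam} and claim no novelty for it.

\begin{example}\label{ex:airy}
Let $\alpha(t)=\E^{-t-1/3}\int_{-t}^\infty\Ai(x)\D x$, where $\Ai$ is the Airy function. The function $y(t)=\Ai(-t)$ solves $y''+ty=0$ and is positive up to its first zero. Sturm comparison of $y$ with its reflection at a zero shows that its successive arches have strictly decreasing areas. Hence $\alpha>0$ on $\R$. The formula $\int_\R\E^{px}\Ai(x)\D x=\E^{p^3/3}$ for $\Re p>0$, see~\cite[\S9.10]{DLMF}, gives
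\[
\hat\alpha(s)=\frac{\exp(s+s^2+s^3/3)}{1+s},\quad\sigma>-1.
\]
Thus $\alpha$ is a probability density, and $\hat\alpha$ has Gaussian decay uniformly in every strip $0\leq\sigma\leq\sigma_0$. If $f\in\cN$ is bounded on the line $\sigma=\varepsilon>0$, then $f(s+\varepsilon)\hat\alpha(\varepsilon s)$ is regular.
\end{example}

Regular functions can be approximated by zero-free transforms of functions on a half-line. This is the content of the next lemma, which is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:approx}
Let $f$ be regular. Then $\log f(s)=O((1+|s|)^5)$ on every half-plane $\sigma\geq\varepsilon>0$. Moreover, there are $T_n\in\R$ and zero-free holomorphic functions $f_n$ on $\CC_+$, positive on $(0,\infty)$, such that the following holds:
\begin{enumerate}
\item $|f_n(s)|\leq C_n\E^{T_n\sigma}/(1+|s|^2)$ on $\CC_+$.
\item $|f_n(s)|\leq C/(1+|s|^2)$ for $0<\sigma\leq1$, uniformly in $n$. The quotients $f_n/f$ extend holomorphically to discs that exhaust $\CC$, equal $1$ at $0$, and tend to $1$ locally uniformly.
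\item For every $\delta>0$ there is $t_0\in\R$ such that for all large $n$ the function
\[
k_n(t)=\frac1{2\pi\I}\int_{\sigma+\I\R}\E^{st}\Big(1+\frac\delta s\Big)f_n(s)\D s
\]
is non-negative on $(-\infty,t_0]$.
\end{enumerate}
\end{lemma}

By i), the function $k_n$ does not depend on $\sigma>0$ and vanishes for $t\leq-T_n$.

\subsection{The univariate case}
In dimension one we can now describe all limits.

\begin{theorem}\label{thm:scalar}
Let $V=\R$ and $\cK=[0,\infty)$. A finite measure $\mu\neq0$ belongs to $\cC$ if and only if both of the following conditions hold:
\begin{enumerate}
\item $\mu((-\infty,-x])\leq C\E^{-cx^{3/2}}$ for some $c,C>0$ and all $x\geq0$;
\item $\hat\mu$ has no zeros in $\CC_+$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Chernoff's bound and integration of the tail, i) is equivalent to a bound $\hat\mu(\sigma)\leq\E^{C(1+\sigma^3)}$ for $\sigma>0$. The lower bound in~\eqref{eq:N} holds for the transform of every $\mu\neq0$. So i) and ii) together say that $\hat\mu$ converges on $\CC_+$ and belongs to $\cN$.

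Let $\mu_n\to\mu$, where the $\mu_n$ are translates of causal positive MCAR kernels, and apply Lemma~\ref{lem:compact} to $D_n=\hat\mu_n$. Since $\hat\mu(\sigma)\leq\liminf\hat\mu_n(\sigma)$ along the subsequence, i) holds. The limit $f$ and $\hat\mu$ have the same boundary values on a set of positive measure. By the Luzin--Privalov uniqueness theorem, see~\cite{Koo}, they coincide, which gives ii).

Conversely, let $\hat\mu\in\cN$ and $\varepsilon,\delta\in(0,1)$. The function $f(s)=\hat\mu(s+\varepsilon)\hat\alpha(\varepsilon s)$ is regular. It is the transform of a bounded, continuous, strictly positive and integrable function $g$. So $(1+\delta/s)f(s)$ is the transform of the bounded function $k(t)=g(t)+\delta\int_{-\infty}^tg$. Take $f_n$, $k_n$ and $t_0$ from Lemma~\ref{lem:approx}. Part ii) of that lemma gives
\[
\sup_{0<\sigma\leq1}\int_\R\Big|\Big(1+\frac\delta s\Big)(f_n-f)(s)\Big|\D\omega\to0,
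\]
where the pole at $0$ is cancelled by the zero of $f_n/f-1$. Letting $\sigma\downarrow0$ in the inversion formula, we see that $k_n\to k$ uniformly on $\R$. As $k$ is bounded away from zero on $[t_0,\infty)$, part iii) shows that $k_n\geq0$ on all of $\R$ for large $n$.

Thus $\E^{-\varepsilon t}k_n(t)$ is a positive kernel on a half-line. Its transform $(1+\delta/(s+\varepsilon))f_n(s+\varepsilon)$ has no zeros in $\CC_+$, so it lies in $\cC$ by Proposition~\ref{prop:halfline}. Letting $n\to\infty$, then $\delta\downarrow0$ and then $\varepsilon\downarrow0$ yields $\mu\in\cC$.
\end{proof}

For instance, every non-increasing positive kernel on $(0,\infty)$ lies in $\cC$. Indeed, unless $g=0$, the function $s\hat g(s)=\int(1-\E^{-st})\,|\mathrm{d}g(t)|$ has positive real part on $\CC_+$. The compactness lemma also gives a bound that is uniform in the autoregressive order.

\begin{corollary}
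There are absolute constants $c,C>0$ with the following property. If the density of a random variable $Y$ is a univariate causal positive MCAR kernel of any order, then
\[
\mathbb{P}\big(Y\leq\mathbb{E}Y-x\sqrt{\operatorname{Var}Y}\big)\leq C\E^{-cx^{3/2}},\quad x\geq0.
\]
The exponent $3/2$ cannot be increased.
\end{corollary}

\begin{proof}
The standardized laws $\mu$ form a tight family. If $\sup_{\sigma>0}\log\hat\mu(\sigma)/(1+\sigma^3)$ were unbounded on this family, it would tend to infinity along a weakly convergent sequence, contradicting Lemma~\ref{lem:compact}. Chernoff's bound now gives the inequality.

By Theorem~\ref{thm:scalar} and its proof there are translates $\mu_n\to\alpha$ of causal positive MCAR kernels with $\hat\mu_n\to\hat\alpha$ locally uniformly on $\CC_+$. The normalizations of $\E^{-t}\mu_n(\mathrm{d}t)$ are again such translates. They converge, with their means and variances, to the normalization of $\E^{-t}\alpha(t)\D t$. A uniform bound with a larger exponent would pass to this limit, whose left tail is $\exp(-(\frac23+o(1))x^{3/2})$.
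\end{proof}

If all roots are real, then $\E^{y}/(1+y)\leq\E^{y^2/2}$ for $y\geq0$ gives the Gaussian bound $\E^{-x^2/2}$ instead.

\subsection{The multivariate case}
Let now $d\geq2$. The new tool is the existence of positive nilpotent operators, which let us add positive mass without changing a determinant. A line through $u$ in the hyperplane $\langle u^*,\cdot\rangle=1$ meets $\partial\cK$ in two points. Scaling them and taking supporting functionals, we find $x_j\in\cK\setminus\{0\}$ and $\ell_j\in\cK^*$, $j=1,2$, with $x_1+x_2=u$, $\langle\ell_j,x_j\rangle=0$ and $\langle\ell_j,u\rangle=1$. The operators $N_j=x_j\otimes\ell_j$ satisfy
\begin{equation}\label{eq:nil}
N_j\succeq0,\qquad N_j^2=0,\qquad(N_1+N_2)J=J.
\end{equation}

We first consider measures on a lattice. Laurent series are normed by the sum of the norms of their coefficients.

\begin{lemma}\label{lem:lattice}
Let $d\geq2$ and let $G(z)=\sum_{k\in\mathbb{Z}}G_kz^k$ have finite norm, with $G_k\succ0$ for all $k$. Suppose that $D=\det G$ contains only finitely many negative powers of $z$, has no zeros in $0<|z|\leq1$, and is positive on $(0,1]$. Then $\sum_kG_k\delta_{kh}\in\cC$ for every $h>0$.
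\end{lemma}

\begin{proof}
By Proposition~\ref{prop:halfline}, with $z=\E^{-hs}$, it suffices to approximate $G$ in norm by series with coefficients in $\pi(\cK)$, finitely many negative powers, and determinant $D$.

Write $x=x_1$ and $\ell=\ell_1$. Choose Laurent polynomials $G^{(n)}=\sum_{|k|\leq n}G^{(n)}_kz^k\to G$ with $G_k^{(n)}\succ0$ such that the entries of $y_n=\adj(G^{(n)})x$ have no common zero in $\CC\setminus\{0\}$. A generic choice achieves this. Indeed, in a basis starting with $x$, these entries are up to sign the maximal minors of the last $d-1$ rows. The resultant of the first and last such minors of $z^nG^{(n)}$ is a polynomial in the coefficients. It is not the zero polynomial, as one sees from a bidiagonal $(d-1)\times d$ matrix with two coprime polynomials of degree $2n$ on its two diagonals. Hence there are real vector valued Laurent polynomials $b_n'$ with $\langle b_n',y_n\rangle=1$.

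We need such solutions with bounded norms. If $\langle\ell',x\rangle=1$, then $\langle D^{-1}G^{\intercal}\ell',\adj(G)x\rangle=1$, and $D^{-1}$ has finite norm by Wiener's lemma. Truncating $D^{-1}G^\intercal\ell'$, we obtain a Laurent polynomial $b$ such that $r_n=1-\langle b,y_n\rangle$ has norm at most $1/2$ for large $n$. For $m=m(n)$ large,
\[
b_n=(1+r_n+\dots+r_n^{m-1})\,b+r_n^mb_n'
\]
satisfies $\langle b_n,y_n\rangle=1$ and $\|b_n\|\leq2\|b\|+1$. So $a_n=(D-\det G^{(n)})\,b_n$ has finitely many negative powers, tends to zero in norm, and satisfies
\[
\det(G^{(n)}+x\otimes a_n)=\det G^{(n)}+\langle a_n,y_n\rangle=D.
\]

It remains to restore positivity. Write $a_n=\sum_ka_{n,k}z^k$ and put $\rho_n=C\sum_k\|a_{n,k}\|z^k$. Since $\langle\ell,x\rangle=0$, the series
\[
(I+\rho_nN_1)(G^{(n)}+x\otimes a_n)=G^{(n)}+x\otimes\big(a_n+\rho_n(G^{(n)})^\intercal\ell\big)
\]
still has determinant $D$, and it tends to $G$. The $k$-th coefficient of the last bracket is the sum of $a_{n,k}+C\|a_{n,k}\|(G_0^{(n)})^\intercal\ell$ and an element of $\cK^*$. As $G_0^\intercal\ell$ is interior to $\cK^*$, this coefficient lies in $\cK^*$ for all $k$ and all large $n$ if the constant $C$ is large enough.
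\end{proof}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $\cK$ be a proper cone in a space of dimension $d\geq1$, and let $\mu\in\cM$ satisfy
\begin{equation}\label{eq:moment}
\int_\R\E^{-\varepsilon_0t}\,\|\mu\|(\mathrm{d}t)<\infty\quad\text{for some }\varepsilon_0>0.
\end{equation}
Then $\mu\in\cC$ if and only if the function $\det\hat\mu$ on the strip $0<\sigma<\varepsilon_0$ vanishes identically or extends to a function in $\cN$.
\end{theorem}

\begin{proof}
If $\mu_n\to\mu$ are translates of causal positive MCAR kernels, then $\det\hat\mu_n$ has the form required in Lemma~\ref{lem:compact}. Necessity follows from that lemma and the Luzin--Privalov theorem.

We turn to sufficiency and may assume $\mu\neq0$. Let first $d=1$. The transform of a positive measure is singular at every finite real endpoint of its strip of convergence. So $\hat\mu$ converges on $\CC_+$, and Theorem~\ref{thm:scalar} applies.

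Let $d\geq2$. For $0<\varepsilon<\min(\varepsilon_0,1)/4$ put
\[
F(s)=\hat\alpha(\varepsilon(s+\varepsilon))\,(I+\varepsilon J)\,\hat\mu(s+2\varepsilon)\,(I+\varepsilon J).
\]
This function is holomorphic with Gaussian decay in the strip $|\sigma|\leq\varepsilon$. It is the transform of a positive kernel $g\neq0$ in the Schwartz class. By~\eqref{eq:J},
\begin{equation}\label{eq:inner}
g(t)\succeq c\,\|g(t)\|J,\quad t\in\R.
\end{equation}
Since $g\to\mu$ as $\varepsilon\downarrow0$, it suffices to show that $g\in\cC$ for fixed $\varepsilon$.

For a continuous, piecewise smooth function $\Phi$ of $\omega$, let $\|\Phi\|_*$ be the sum of $\int\|\Phi\|$ and the total variation of $\Phi'$. Call $S\colon\R\to\mathrm{SL}_d(\CC)$ \emph{admissible} if it is continuous and piecewise smooth, satisfies $S(-\omega)=\overline{S(\omega)}$, and equals a real constant for large $|\omega|$.

\smallskip
\emph{Step 1: Separating the determinant.} We claim that for every $\eta>0$ there are $T>0$, an admissible $S$, and a scalar function $\varphi$ with
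\begin{equation}\label{eq:factor}
\|F(\I\omega)-\E^{\I T\omega}\varphi(\I\omega)S(\omega)\|_*<\eta,
\end{equation}
such that on the half-plane $\sigma>-\varepsilon$ the function $\varphi$ is holomorphic, zero-free, positive on the real axis, and $O(1/(1+|s|^2))$.

Suppose first that $\det\hat\mu$ extends to $D\in\cN$. Then $f(s)=(1+\varepsilon)^{2/d}D(s+\varepsilon)^{1/d}\hat\alpha(\varepsilon s)$ is regular and $\det F(s)=f(s+\varepsilon)^d$. Put $a(\omega)=f(\varepsilon+\I\omega)$. By Lemma~\ref{lem:approx} and Cauchy's estimates, $\log a$ and its first two derivatives are $O(|\omega|^5)$ at infinity. For large $R$, polar decomposition gives $F(\I R)/a(R)=\E^A\E^B$, with $A$ skew-Hermitian, $B$ Hermitian, both of trace zero, and $\|A\|\leq C$. Moreover $\|B\|\leq d\log\|\E^B\|=O(R^5)$. Define an admissible $S$ by
\[
S(\omega)=F(\I\omega)/a(\omega)\quad(0\leq\omega\leq R),\qquad S(R+\theta R^{-5})=\E^{(1-\theta)A}\E^{(1-\theta)B}\quad(0\leq\theta\leq1),
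\]
and $S=I$ beyond $R+R^{-5}$. On the short interval we have $|a|\leq C|a(R)|$ and $\|\E^{(1-\theta)B}\|\leq\|F(\I R)\|/|a(R)|$. So $aS$ and its first two derivatives are $O(R^{20}\|F(\I R)\|)$ there. By the Gaussian decay of $F$ and its derivatives, $\|F(\I\,\cdot)-aS\|_*\to0$ as $R\to\infty$.

Now fix $R$ and take $f_n$ from Lemma~\ref{lem:approx}. By part ii) and Cauchy's estimates, $f_n(\varepsilon+\I\,\cdot)-a$ and its first two derivatives tend to zero, uniformly and in $L^1$. Hence~\eqref{eq:factor} holds for large $n$, with $T=\max(T_n,1)$ and $\varphi(s)=\E^{-Ts}f_n(s+\varepsilon)$. Part i) gives the required bound on $\varphi$.

Suppose next that $\det\hat\mu\equiv0$. Choose an even smooth cutoff $\chi$, supported in some $[-R,R]$, with $\|(1-\chi)F(\I\,\cdot)\|_*<\eta/2$. The germs of holomorphic functions along $\I[-R,R]$ that commute with complex conjugation form a principal ideal domain, since every non-zero germ is a unit times a real polynomial. The Smith normal form therefore gives $F=W_1\Delta W_2$ there, with $\det W_1=\det W_2=1$ and $\Delta$ diagonal and singular. Extend $W_1(\I\omega)$ and $W_2(\I\omega)$ from $[-R,R]$ to admissible functions. Let $\Pi$ be the matrix of a $d$-cycle, with one sign changed if necessary so that $\det\Pi=1$. With $a(\omega)=\delta(1+\I\omega)^{-2}$ put
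\[
\Phi=W_1(\chi\Delta+a\Pi)W_2=\chi F+aW_1\Pi W_2.
\]
Only the identity and the cycle contribute to $\det(\chi\Delta+a\Pi)$, so $\det\Phi=a^d$. For small $\delta>0$ the claim holds with $S=\Phi/a$, $T=1$ and $\varphi(s)=\delta\E^{-s}(1+s)^{-2}$.

\smallskip
\emph{Step 2: Passing to a lattice.} Let $h=T/m$ with a large integer $m$, and define
\[
G(z)=z^{-m}\varphi\Big(\frac{1-z}h\Big)S(\omega),\qquad z=\E^{-\I h\omega},\ |\omega|\leq\pi/h.
\]
This function has real Laurent coefficients and is smooth near $z=-1$. Its determinant $z^{-md}\varphi((1-z)/h)^d$ has the properties required in Lemma~\ref{lem:lattice}.

For $|\sigma|\leq\varepsilon/2$, $|\omega|\leq\pi/h+1$ and small $h$, the point $\zeta=(1-\E^{-hs})/h$ satisfies $\Re\zeta>-\varepsilon$ and $|\zeta|\geq c|s|$. Thus $\varphi(\zeta)$ is bounded by $C/(1+|s|^2)$ and tends to $\varphi(s)$ locally uniformly as $h\downarrow0$. By Cauchy's estimates the same holds for its first two derivatives on the imaginary axis. Poisson summation gives
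\[
G^+(z)\coloneqq\sum_kh\,g(kh)\,z^k=\sum_jF\big(\I(\omega+2\pi j/h)\big),
\]
and the terms with $j\neq0$ are negligible, with their derivatives, on $|\omega|\leq\pi/h$. By~\eqref{eq:factor}, the periodic function $E=G-G^+$ thus has $\|E\|_*\leq2\eta$ over one period if $h$ is small. Two integrations by parts yield
\begin{equation}\label{eq:error}
\|E_k\|\leq\eta\,w_k,\qquad w_k\coloneqq\frac h{1+k^2h^2},\quad k\in\mathbb{Z}.
\end{equation}

\smallskip
\emph{Step 3: Restoring positivity.} For $\beta\in(0,1)$ put $w(z)=\sum_kw_kz^k$ and
\[
U=(I+\beta wN_1)(I+\beta wN_2).
\]
By~\eqref{eq:nil}, $\det U=1$. Uniformly in small $h$ we have $\sum_kw_k\leq C$ and $\sum_jw_{k-j}w_j\leq Cw_k$. Hence~\eqref{eq:error} gives $\|(UE)_k\|\leq C\eta w_k$. On the other hand, \eqref{eq:inner} and~\eqref{eq:nil} give
\[
(UG^+)_k\succeq\beta\sum_jw_{k-j}(N_1+N_2)\,h\,g(jh)\succeq c\beta\sum_jw_{k-j}\,h\|g(jh)\|\,J\succeq c\beta w_kJ.
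\]
The last step uses that $\|g\|$ is bounded below on some interval. The constants in this step do not depend on $\beta$, $\eta$ or small $h$.

Given $\beta$, let $\eta$ be a small multiple of $\beta$, and then choose $h$ small. By~\eqref{eq:J}, all coefficients of $UG$ are $\succ0$. Lemma~\ref{lem:lattice} shows that $\sum_k(UG)_k\delta_{kh}\in\cC$. This measure is within $C\beta$ in total variation of $\sum_kh\,g(kh)\delta_{kh}$, which tends to $g$ as $h\downarrow0$. Letting $\beta\downarrow0$ proves that $g\in\cC$.
\end{proof}

For MCARMA processes the growth conditions are automatic.

\begin{corollary}\label{cor:MCARMA}
Let $g$ be a positive kernel with rational transform $H$, causal or not. Then $g\in\cC$ if and only if either $\det H\equiv0$, or $\det H$ has neither zeros nor poles in $\CC_+$ and is positive on $(0,\infty)$.
\end{corollary}

\begin{proof}
The kernel decays exponentially, so~\eqref{eq:moment} holds. If the rational function $\det H$ has no poles in $\CC_+$, it is bounded there. If it is also positive on $(0,\infty)$, it decays at most polynomially along this axis. So~\eqref{eq:N} holds.
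\end{proof}

\begin{remark}
\begin{enumerate}
\item In dimension one, every element of $\cC$ satisfies~\eqref{eq:moment}. This fails for $d\geq2$. For every finite measure $\rho$ on $\R$ we have $I\delta_0+N_1\rho\in\cC$, by truncation of $\rho$ and Proposition~\ref{prop:halfline}. Without~\eqref{eq:moment}, Lemma~\ref{lem:compact} still gives a necessary condition, but we have no characterization for $d\geq2$.
\item The noise is held fixed in Lemma~\ref{lem:basic}~iii). We do not describe limits in law along which the noise varies, and we give no bound on the autoregressive order needed for a given accuracy.
\end{enumerate}
\end{remark}

\section{MCAR approximation of stochastic covariance models}\label{sec:cov}

In this section $V=\MS_m$ is the space of symmetric $m\times m$ matrices and $\cK=\MS_m^+$ is the positive semi-definite cone. Then~\eqref{eq:MA} models the spot covariance of $m$ assets. The first three examples show that causality of the target is neither necessary nor sufficient for membership in $\cC$ when $m\geq2$.

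\begin{example}[Well-balanced OU processes]
Let $A$ be an operator on $\MS_m$ with spectrum in $\CC_+$ and $\E^{-tA}\succeq0$ for $t\geq0$. The well-balanced OU process of~\cite[Section 4.3]{BK} has kernel $\E^{-|t|A}$ and transfer function $2A(A^2-s^2I)^{-1}$. The determinant has a pole at every eigenvalue of $A$. By Corollary~\ref{cor:MCARMA}, the kernel never lies in $\cC$.
\end{example}

\begin{example}[A non-causal limit]
Let $m\geq2$, $Nx=x_{22}\,e_1e_1^\intercal$ and
\[
H(s)=\frac1{1+s}\Big(I+\frac N{1-s^2}\Big).
\]
The kernel is positive and is non-zero for every $t<0$, so the variance of the first asset anticipates the shocks to the second. Since $N^2=0$, we have $\det H=(1+s)^{-d}$. This non-causal process is therefore a limit of time-shifted causal positive semi-definite MCAR processes.
\end{example}

\begin{example}[A threshold among causal processes]
For $b\geq0$, the kernel $\E^{-t}(1+bt^3)I$ on $[0,\infty)$ has transform $((1+s)^3+6b)(1+s)^{-4}I$. For $b>0$ its non-real zeros have real part $(6b)^{1/3}/2-1$. So the kernel lies in $\cC$ if and only if $b\leq4/3$.
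\end{example}

Finally, all obstructions disappear if the model may contain one unobserved asset.

\begin{corollary}
Let $g$ be any positive kernel for $\MS_m^+$, and let $\iota\colon\MS_m\to\MS_{m+1}$ append a zero row and column. There are causal positive MCAR kernels $g_n$ for $\MS_{m+1}^+$ and $t_n\in\R$ such that for every integrable $\MS_m^+$-increasing L\'evy process $L$,
\[
\mathbb{E}\Big\|\int_\R g_n(t+t_n-r)\D(\iota L_r)-\iota X_t\Big\|\to0,
\]
where $X$ is given by~\eqref{eq:MA}.
\end{corollary}

\begin{proof}
The kernel $\iota g\iota^\intercal$ is positive for $\MS_{m+1}^+$. Its truncations to compact intervals satisfy~\eqref{eq:moment}, and their transforms are singular everywhere. By Theorem~\ref{thm:main} they lie in $\cC$, hence so does $\iota g\iota^\intercal$. Now apply Lemma~\ref{lem:basic} and use $\iota^\intercal\iota=I$.
\end{proof}

\appendix

\section{Approximation of regular functions}\label{app}

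We prove Lemma~\ref{lem:approx}. The first step is a Nevanlinna type representation obtained by Carleman's method, see~\cite{Lev}. We then replace its cubic term by a high power of the second order Butterworth filter, and prove positivity by the saddle point method, see~\cite{Dan54}.

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Multiplying by a constant, we may assume that $\psi(\xi)=-\log|f(\I\xi)|\geq0$.

\smallskip
\emph{Step 1: Representation.} We show that $[\psi]<\infty$ and
\begin{equation}\label{eq:rep}
\log f(s)=bs+\kappa s^3+\Theta_\psi(s),\qquad b\in\R,\ \kappa>0.
\end{equation}
Write $s=-\I r\E^{\I\theta}$ with $0\leq\theta\leq\pi$. Put $U=\log|f|$ and $m_k(r)=\int_0^\pi U\sin k\theta\D\theta$. For odd $k$, Laplace's equation and integration by parts give $(r\partial_r)^2m_k-k^2m_k=2k\psi(r)$. Therefore
\[
m_k(r)=O(r^k)+\int_1^r\Big(\frac{r^k}{\xi^k}-\frac{\xi^k}{r^k}\Big)\psi(\xi)\frac{\mathrm{d}\xi}\xi,\quad r\geq1.
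\]
In particular $m_1(r)\geq-Cr$. Together with $U\leq Cr^3$ this gives
\begin{equation}\label{eq:mean}
\int_0^\pi|U|\sin\theta\D\theta\leq Cr^3.
\end{equation}
Since $|\sin k\theta|\leq k\sin\theta$, we get $m_3(r)=O(r^3)$. Hence $\int_1^{r/2}\psi(\xi)\xi^{-4}\D\xi$ is bounded, i.e.\ $[\psi]<\infty$.

By the Poisson formula, $\Re\Theta_\psi$ has boundary values $-\psi$. So $W=U-\Re\Theta_\psi$ vanishes on $\I\R$ and extends by reflection to a harmonic function $\sum_{k\geq1}a_kr^k\sin k\theta$ on $\CC$. By~\eqref{eq:Theta1}, the proof of~\eqref{eq:mean} also applies to $\Re\Theta_\psi$. Thus $W$ satisfies~\eqref{eq:mean}, and $a_k=0$ for $k>3$. The symmetry $W(\bar s)=W(s)$ gives $a_2=0$. This proves~\eqref{eq:rep}, where $\kappa=\lim\sigma^{-3}\log f(\sigma)>0$ by~\eqref{eq:Theta1}. The first assertion of the lemma now follows from~\eqref{eq:Theta2}.

\smallskip
\emph{Step 2: Construction.} Let $B(z)=1+z+z^2/2$ and $\lambda(z)=z-\log B(z)=z^3/6+O(z^4)$. For $n\geq4$ define $\Omega$ by $n=6\kappa\Omega^3$, put $\psi_n=\psi1_{[0,\Omega]}$, and set
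\[
\log f_n(s)=bs+n\lambda(s/\Omega)+\Theta_{\psi_n}(s).
\]
For a suitable $T_n\in\R$ this reads
\begin{equation}\label{eq:fn}
f_n(s)=\E^{T_ns}B(s/\Omega)^{-n}\exp\Big(-\frac2\pi\int_0^\Omega\frac{s\,\psi(\xi)}{s^2+\xi^2}\D\xi\Big).
\end{equation}
The last factor has modulus at most one on $\CC_+$, and the zeros of $B$ are $-1\pm\I$. This gives i). Moreover,
\[
\log(f_n/f)=n\lambda(s/\Omega)-\kappa s^3-\Theta_{\psi-\psi_n}(s)
\]
is holomorphic for $|s|<\Omega$, vanishes at $0$, and tends to zero locally uniformly by~\eqref{eq:Theta2}. This is the second part of ii).

\smallskip
\emph{Step 3: Decay on vertical lines.} Put $x=\sigma/\Omega$ and $v=n\Omega^{-2}\lambda''(x)$. A direct computation gives
\[
\lambda''(z)=\frac{2z(z+2)}{((1+z)^2+1)^2},\qquad\frac{|B(x+\I y)|^2}{B(x)^2}=1+\lambda''(x)y^2+\frac{y^4}{4B(x)^2}.
\]
Consequently
\begin{equation}\label{eq:main-term}
n\big(\Re\lambda(s/\Omega)-\lambda(x)\big)\leq-\frac n2\log\Big(1+\frac{v\omega^2}n\Big).
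\end{equation}
From $\frac x2\leq(1+x)^3\lambda''(x)\leq4x$ we also get
\begin{equation}\label{eq:v}
v\geq\frac{3\kappa\sigma}{(1+x)^3},\qquad v\,(\sigma+\Omega)^2\leq4n.
\end{equation}
In this step and the next, limits are taken as $\min(\sigma,\Omega)\to\infty$ unless stated otherwise. Note that $v\sigma^2\geq3\kappa(\sigma\Omega/(\sigma+\Omega))^3\to\infty$.

Let $\rho=\sigma\int_0^\Omega\psi(\xi)(\sigma^2+\xi^2)^{-2}\D\xi$. By~\eqref{eq:convex},
\begin{equation}\label{eq:pert}
\Re\Theta_{\psi_n}(s)-\Theta_{\psi_n}(\sigma)\leq\int_0^\Omega\frac{\sigma\omega^2\psi(\xi)\D\xi}{(\sigma^2+\xi^2)(\sigma^2+\xi^2+\omega^2)}\leq\rho\min\big(\omega^2,(\sigma+\Omega)^2\big).
\end{equation}
The function $\eta(r)=\int_0^\infty\psi(\xi)(r^2+\xi^2)^{-2}\D\xi$ tends to zero as $r\to\infty$. We have $\rho\leq\sigma\eta(\sigma)$ if $\sigma\leq\Omega$, and $\rho\leq4\sigma x^{-4}\eta(\Omega)$ if $\sigma\geq\Omega$. By~\eqref{eq:v}, it follows that $\rho/v\to0$.

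Since $\min(y,4)\leq3\log(1+y)$ for $y\geq0$, the second bound in~\eqref{eq:v} shows that the right-hand side of~\eqref{eq:pert} is at most $\frac n4\log(1+v\omega^2/n)$ once $\rho/v\leq1/12$. Combining this with~\eqref{eq:main-term}, we find $\sigma_0\geq1$ such that
\begin{equation}\label{eq:dom}
\frac{|f_n(\sigma+\I\omega)|}{f_n(\sigma)}\leq\Big(1+\frac{v\omega^2}n\Big)^{-n/4}\leq\frac1{1+v\omega^2/4}\qquad\text{for }\sigma,\Omega\geq\sigma_0.
\end{equation}

Discard the finitely many $n$ with $\Omega<\sigma_0$. By~\eqref{eq:dom}, the functions $(1+s)^2f_n(s)$ are uniformly bounded on the line $\sigma=\sigma_0$. They are also uniformly bounded on $\I\R\setminus\{\pm\I\Omega\}$. Indeed, $|f_n(\I\omega)|\leq|f(\I\omega)|$ for $|\omega|<\Omega$, while
\[
|f_n(\I\omega)|=\Big(1+\frac{\omega^4}{4\Omega^4}\Big)^{-n/2}\leq\frac{8\Omega^4}{n\omega^4}\leq\frac C{\omega^2}\quad\text{for }|\omega|>\Omega.
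\]
By i), each of these functions is bounded in the strip between the two lines. The Phragm\'en--Lindel\"of principle completes the proof of ii).

\smallskip
\emph{Step 4: Positivity.} Fix $\delta>0$ and let $\Psi_n(s)=\log((1+\delta/s)f_n(s))$. At $t=-\Psi_n'(\sigma)$ we have
\[
k_n(t)=\frac{\E^{\sigma t+\Psi_n(\sigma)}}{2\pi\sqrt v}\int_\R\exp\Big(\Psi_n\Big(\sigma+\frac{\I y}{\sqrt v}\Big)-\Psi_n(\sigma)-\frac{\I y}{\sqrt v}\Psi_n'(\sigma)\Big)\D y.
\]
By~\eqref{eq:dom} and $|1+\delta/s|\leq1+\delta/\sigma$, the integrand is dominated by $1/(1+y^2/4)$.

Fix $y$. Then $y/\sqrt v=o(\sigma)$, and we claim that $\Psi_n''/v\to1$ uniformly on the segment from $\sigma$ to $\sigma+\I y/\sqrt v$. There are three terms to consider. First, $\lambda''(s/\Omega)/\lambda''(x)\to1$, because all zeros and poles of $\lambda''$ have distance at least $x$ from $x$. Second, the second derivative of $s/(s^2+\xi^2)$ is $2s(s^2-3\xi^2)/(s^2+\xi^2)^3$, and $|s^2+\xi^2|\geq\frac34(\sigma^2+\xi^2)$ for $|\omega|\leq\sigma/2$. So $\Theta_{\psi_n}''=O(\rho)=o(v)$. Third, the second derivative of $\log(1+\delta/s)$ is $O(\sigma^{-2})=o(v)$.

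Hence the integrand tends to $\E^{-y^2/2}$ and the integral tends to $\sqrt{2\pi}$. So there is $\sigma_1$ such that $k_n(-\Psi_n'(\sigma))>0$ for all $\sigma\geq\sigma_1$ and all large $n$. For fixed $n$, \eqref{eq:fn} shows that $\Psi_n'(\sigma)\to T_n$ as $\sigma\to\infty$. Since $k_n=0$ on $(-\infty,-T_n]$, the intermediate value theorem gives $k_n\geq0$ on $(-\infty,-\Psi_n'(\sigma_1)]$. Finally, $\Psi_n'(\sigma_1)$ converges as $n\to\infty$ by ii). This proves iii).
\end{proof}

\end{document}
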